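\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Om}{\Omega}
\newcommand{\n}{\boldsymbol{n}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hC}[1]{\ensuremath{(\mathbf{C}_{#1})}}
\newcommand{\IT}[1]{\ensuremath{(\mathbf{IT}_{#1})}}
\newcommand{\IC}[1]{\ensuremath{(\mathbf{IC}_{#1})}}

\title{Stability in shape optimization through Cauchy's inequalities}
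\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dambrine and Lamboley proved that a critical and strictly stable shape is a local minimizer
under two structural hypotheses. They also proved that the delicate one, an improved Taylor
expansion, holds for the Dirichlet energy and the first Dirichlet eigenvalue. We give short
proofs of both theorems. The first takes one compactness argument. For the second, where the
analytic difficulty lies, we compute no shape derivative: we show that the functional is
holomorphic in the gradient of the deformation and affine up to the square of its $L^2$ norm,
and we apply Cauchy's inequalities. The argument also enlarges the class of admissible
perturbations from $W^{2,p}$ to $W^{1,\infty}$. An example shows that the expansion fails in
$C^{0,\alpha}$.
\end{abstract}

\noindent{\small {\it MSC}: 49K20, 49Q10.}

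\tableofcontents

\section{Introduction}

\subsection{Motivation and literature}

Let $J$ be a function of domains of $\R^d$, $d\ge2$. This paper deals with the following question:

\smallskip
{\it when the first variation of $J$ vanishes at $\Om$ and the second one is positive, does $J$
grow quadratically with the distance to $\Om$ in a whole neighborhood of $\Om$?}
\smallskip

\noindent{\bf The two norms.}
Taylor's formula does not settle the matter. Its remainder is measured in a norm for which $J$ is
differentiable, such as $W^{1,\infty}$, whereas the second variation controls only a weaker norm,
typically $H^1$ or $H^{1/2}$. Fuglede \cite{F} overcame this obstacle for the perimeter. Energies
defined by a PDE were treated in \cite{DP,D}, and then in \cite{AFM,BDV} as a step towards
quantitative inequalities.

Dambrine and Lamboley \cite{DL} gave a general answer in two parts: an abstract stability theorem
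\cite[Theorem 1.1]{DL}, and the remainder estimate \cite[Theorem 1.2]{DL} which allows one to
apply it to
\[
E(\Om)=\min_{U\in H^1_0(\Om)}\int_\Om\Big(\frac12|\nabla U|^2-U\Big),
\qquad
\lambda_1(\Om)=\min_{U\in H^1_0(\Om)\setminus\{0\}}\frac{\int_\Om|\nabla U|^2}{\int_\Om U^2}.
\]
{\it Our purpose is to prove both parts by simpler means, without using any result of \cite{DL}.}

\subsection{The second variation approach}

\noindent{\bf Nearby shapes.}
Throughout, $\Om$ is a bounded connected open set of class $C^2$, with boundary $\Gamma$, outer
normal $\n$ and surface measure $\sigma$. For $h$ small in $W^{1,\infty}(\Gamma)$, let $\Om_h$ be
the bounded domain with
\[
\partial\Om_h=\{x+h(x)\n(x):x\in\Gamma\}.
\]
We write $\ell_1,\ell_2$ for the first two derivatives of $h\mapsto J(\Om_h)$ at $0$. On $\Gamma$
we use the norms $\|h\|_{W^{1,\infty}}=\|h\|_{L^\infty}+\Lip h$ and
$\|h\|_{H^s}^2=\|h\|_{L^2}^2+|h|_{H^s}^2$, where in particular
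\[
|h|_{H^{1/2}}^2=\iint_{\Gamma\times\Gamma}\frac{|h(y)-h(z)|^2}{|y-z|^d}\,d\sigma(y)\,d\sigma(z).
\]

\noindent{\bf The hypotheses of \cite{DL}.}
Let $s\in(0,1]$, and let $X$ be a Banach space continuously embedded in $W^{1,\infty}(\Gamma)$.
Below, $\omega$ is some modulus of continuity.
\begin{description}
\item[\hC{H^s}] One has $\ell_2=\ell_m+\ell_r$, where $\ell_m$ is lower semicontinuous in $H^s$,
$\ell_m(\varphi,\varphi)\ge c_1|\varphi|_{H^s}^2$ with $c_1>0$, and $\ell_r$ is continuous in
$H^{s_1}$ for some $s_1\in[0,s)$. As in \cite{DL}, this is understood on all of $H^s(\Gamma)$,
after extension by density.
\item[\IT{H^s,X}] For $\|h\|_X$ small,
$\;\big|J(\Om_h)-J(\Om)-\ell_1(h)-\frac12\ell_2(h,h)\big|\le\omega(\|h\|_X)\|h\|_{H^s}^2$.
\item[\IC{H^s,X}] For $\|h\|_X$ small and $t\in[0,1]$, the function $j(t)=J(\Om_{th})$ satisfies
$|j''(t)-j''(0)|\le\omega(\|h\|_X)\|h\|_{H^s}^2$.
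\end{description}
By Taylor's formula for $j$, the last condition implies the second.

\subsection{Main results}

\noindent{\bf 1. Stability.}
The first statement is \cite[Theorem 1.1]{DL}.

\begin{theorem}\label{th:main}
Assume that $J$ satisfies \hC{H^s} and \IT{H^s,X} at $\Om$, that $\ell_1=0$, and that
$\ell_2(\varphi,\varphi)>0$ for all $\varphi\in H^s(\Gamma)\setminus\{0\}$. Then there are
$\eta,c>0$ such that
\begin{equation}\label{eq:stab}
J(\Om_h)\ge J(\Om)+c\|h\|_{H^s}^2\qquad\text{whenever }\|h\|_X\le\eta.
\end{equation}
\end{theorem}

The original proof is already short, and the gain here is modest. We argue by contradiction
directly on \eqref{eq:stab}, as is customary in infinite dimensional optimization \cite{BS,CT}.
This removes the separate coercivity lemma with its two cases and, under constraints, the
penalization.

\medskip
\noindent{\bf 2. The remainder estimate for $E$ and $\lambda_1$.}
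The real work is to verify \IT{H^s,X}, and this is where the main simplification takes place.

\begin{theorem}\label{th:IC}
Let $J=E$ or $J=\lambda_1$. The map $h\mapsto J(\Om_h)$ is real analytic near $0$ in
$W^{1,\infty}(\Gamma)$. There are $\eta,C>0$, depending only on $\Om$, such that for
$\|h\|_{W^{1,\infty}}\le\eta$ and $t\in[0,1]$ the function $j(t)=J(\Om_{th})$ satisfies
\[
|j''(t)|\le C\|h\|_{H^{1/2}}^2,\qquad
|j'''(t)|\le C\|h\|_{W^{1,\infty}}\|h\|_{H^{1/2}}^2 .
\]
In particular $E$ and $\lambda_1$ satisfy \IC{H^{1/2},W^{1,\infty}}, with a linear modulus.
\end{theorem}

Theorem 1.2 of \cite{DL} asserts \IC{H^{1/2},W^{2,p}} for $p>d$ and $\Om$ of class $C^3$. It
follows at once, since $W^{2,p}(\Gamma)$ embeds in $W^{1,\infty}(\Gamma)$.

\medskip
\noindent{\bf About the proof of Theorem \ref{th:IC}, and earlier work.}
\begin{itemize}
\item In \cite{DL}, $j''(t)$ is written as an integral on the moving boundary by means of the
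structure theorem for shape Hessians, and is compared with $j''(0)$ term by term. This takes
estimates of normals and curvatures, $W^{2,p}$ estimates of the transported eigenfunction, a
splitting of its shape derivative, and product laws in $H^{\pm1/2}$. The later proofs of such
estimates that we know also compare explicit Hessians term by term. See Prunier \cite{P}, who
reaches $C^{1,\alpha}$ perturbations of the ball for $\lambda_1$, and the recent paper \cite{BaS}.

\item None of these ingredients is needed here. We extend $h\n$ to a field $\theta$ whose gradient
is bounded in $L^\infty$ by $\|h\|_{W^{1,\infty}}$ and in $L^2$ by $\|h\|_{H^{1/2}}$. The
unperturbed state solves the perturbed equation up to an error of size $\|D\theta\|_{L^2}$, so it
gives the value of $J$ up to the square of that error. This remains true along $z\theta$ for
complex $z$ in a disc of radius comparable to $1/\|h\|_{W^{1,\infty}}$. By Cauchy's inequalities,
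each derivative beyond the second then gains a factor $\|h\|_{W^{1,\infty}}$.

\item The separate ingredients have precedents. Transport to a fixed domain followed by the
implicit function theorem is classical \cite[Chapter 5]{HP}, as are Cauchy's inequalities in
perturbation theory \cite{K}. The work closest to ours in spirit is that of Lamboley, Novruzi and
Pierre \cite{LNP1,LNP2}, who obtain bounds of $H^{1/2}$ type for the second derivative at a given
nonsmooth domain through interior norms of the deformation. For $\lambda_1$ at the ball and real
$\theta$, a test function computation with error $O(\|D\theta\|_{L^2}^2)$ appears in \cite{ZZ}.
Our extension is a version without charts of Gagliardo's \cite{G}. Deformations that gain half a
derivative are familiar in the theory of water waves \cite{L}, and are combined with analyticity
in \cite{BJL} to obtain tame estimates of the Dirichlet-to-Neumann operator. What we have not
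found elsewhere is the passage from a quadratic bound for complex deformations to \IC{H^{1/2},X},
and the resulting estimate for Lipschitz $h$.
\end{itemize}

Section \ref{s:ext} constructs the extension, and Section \ref{s:stab} proves Theorem
\ref{th:main} and its constrained version. The proof of Theorem \ref{th:IC} consists of Sections
\ref{s:ext} and \ref{s:pde} alone. Sections \ref{s:app} and \ref{s:cex} are complements.

\section{On the choice of the deformation field}\label{s:ext}

From now on $C$ denotes constants depending only on $\Om$.

\begin{lemma}\label{lem:ext}
There is a bounded linear map $h\mapsto\theta_h$ from $W^{1,\infty}(\Gamma)$ to
$W^{1,\infty}(\R^d,\R^d)$ such that $\theta_h=h\n$ on $\Gamma$ and
$\|D\theta_h\|_{L^2(\Om)}\le C\|h\|_{H^{1/2}}$.
\end{lemma}

\begin{proof}
Let $g$ be a component of $h\n$. Since $\n$ is Lipschitz,
$|g(y)-g(z)|\le|h(y)-h(z)|+C|h(z)|\,|y-z|$. As $\int_\Gamma|y-z|^{2-d}d\sigma(y)\le C$, this gives
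$\Lip g\le C\|h\|_{W^{1,\infty}}$ and $|g|_{H^{1/2}}\le C\|h\|_{H^{1/2}}$.

We extend $g$ by averaging it at the scale $\rho=\rho(x)=\operatorname{dist}(x,\Gamma)$. Set $G=g$
on $\Gamma$ and, for $x\notin\Gamma$,
\[
k(x,y)=\Big(2-\frac{|x-y|}{\rho(x)}\Big)_+,\qquad
G(x)=\frac{\int_\Gamma k(x,y)g(y)\,d\sigma(y)}{N(x)},\qquad
N(x)=\int_\Gamma k(x,y)\,d\sigma(y).
\]
Then $|G|\le\|g\|_{L^\infty}$. The kernel is locally Lipschitz in $x\notin\Gamma$, uniformly in
$y$, and $|\nabla_xk|\le3/\rho$. Both $k$ and $\nabla_xk$ vanish for $y$ outside
$\Gamma_x=\{y\in\Gamma:|x-y|\le2\rho\}$. If $\bar x\in\Gamma$ is nearest to $x$, then
$k(x,\cdot)\ge1/2$ on $B(\bar x,\rho/2)$ and $\Gamma_x\subset\overline B(\bar x,3\rho)$. Hence
$N(x)$ and $\sigma(\Gamma_x)$ are both comparable to $\min(\rho,1)^{d-1}$. For almost every $x$,
the quotient rule gives
\[
\nabla G(x)=\frac1{N(x)^2}\iint\big(g(y)-g(z)\big)\nabla_xk(x,y)\,k(x,z)\,d\sigma(y)\,d\sigma(z),
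\]
and so, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gradG}
|\nabla G(x)|^2\le\frac{C}{\rho^2\,\sigma(\Gamma_x)^2}
\iint_{\Gamma_x\times\Gamma_x}|g(y)-g(z)|^2\,d\sigma(y)\,d\sigma(z).
\end{equation}

\emph{Lipschitz bound.} Since $\Gamma_x$ has diameter at most $4\rho$, \eqref{eq:gradG} gives
$|\nabla G|\le C\Lip g$ off $\Gamma$. Moreover $|G(x)-g(\bar x)|\le3\rho\Lip g$, so $G$ is
continuous on $\R^d$. Cutting any segment that meets $\Gamma$ at its first and last points on
$\Gamma$, we obtain $\Lip G\le C\Lip g$.

\emph{$L^2$ bound.} For $x\in\Om$ the factor before the integral in \eqref{eq:gradG} is at most
$C\rho^{-2d}$, and $y,z\in\Gamma_x$ implies $|x-y|+|y-z|\le6\rho$. By Fubini's theorem,
\[
\int_\Om|\nabla G|^2\le C\iint_{\Gamma\times\Gamma}|g(y)-g(z)|^2
\Big(\int_{\R^d}\frac{dx}{(|x-y|+|y-z|)^{2d}}\Big)d\sigma(y)\,d\sigma(z)\le C|g|_{H^{1/2}}^2,
\]
because the inner integral is a constant multiple of $|y-z|^{-d}$.
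\end{proof}

For $t$ real and $\|th\|_{W^{1,\infty}}$ small, $\Id+t\theta_h$ is a bi-Lipschitz homeomorphism of
$\R^d$ which sends $\Gamma$ onto $\partial\Om_{th}$. Therefore
\begin{equation}\label{eq:path}
\Om_{th}=(\Id+t\theta_h)(\Om).
\end{equation}
Thus the path of shapes is the same as in \cite{DL}. Only its parametrization differs.

\section{Stability theorems}\label{s:stab}

\subsection{Proof of Theorem \ref{th:main}}\label{s:proof}

If the conclusion fails, there are $h_k\ne0$ with $\|h_k\|_X\to0$ and
$J(\Om_{h_k})-J(\Om)<\frac1k\|h_k\|_{H^s}^2$. Along a subsequence,
$\varphi_k=h_k/\|h_k\|_{H^s}$ converges to some $\varphi$ weakly in $H^s$ and, by compact
embedding, strongly in $H^{s_1}$ and $L^2$. Since $\ell_1=0$, condition \IT{H^s,X} gives
$\limsup\ell_2(\varphi_k,\varphi_k)\le0$, that is,
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}\ell_m(\varphi_k,\varphi_k)\le-\ell_r(\varphi,\varphi).
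\end{equation}
The form $\ell_m$ is nonnegative, hence convex, so it is also weakly lower semicontinuous. Thus
\eqref{eq:limsup} yields $\ell_2(\varphi,\varphi)\le0$, and $\varphi=0$. Now \eqref{eq:limsup}
yields $|\varphi_k|_{H^s}\to0$. As $\|\varphi_k\|_{L^2}\to0$ too, this contradicts
$\|\varphi_k\|_{H^s}=1$.\qed

\subsection{Volume constraint and translations}

Let $H$ be the sum of the principal curvatures of $\Gamma$, and let
$T=\{\varphi\in H^s(\Gamma):\int_\Gamma\varphi=0,\ \int_\Gamma\varphi\,x=0\}$.

\begin{theorem}\label{th:constr}
Assume that $J$ satisfies \hC{H^s} and \IT{H^s,X} at $\Om$, that
$\ell_1(\varphi)=\mu\int_\Gamma\varphi$ for some $\mu\in\R$, and that
$\ell_2(\varphi,\varphi)>\mu\int_\Gamma H\varphi^2$ on $T\setminus\{0\}$. Then \eqref{eq:stab}
holds among the shapes $\Om_h$ with the volume and the barycenter of $\Om$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:geom} below, $J-\mu\Vol$ satisfies \hC{H^s} and \IT{H^s,X}. Its first
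derivative is zero, and its second derivative is positive on $T\setminus\{0\}$. The argument of
Section \ref{s:proof} applies to it once we know that the limit $\varphi$ lies in $T$. For
$f\in\{1,x_1,\dots,x_d\}$, the constraints and \eqref{eq:tube} give
$|\int_\Gamma fh_k|\le C\|h_k\|_{L^2}^2$. Hence
$|\int_\Gamma f\varphi_k|\le C\|h_k\|_{L^2}\to0$, as required.
\end{proof}

\begin{remark}
If $J$ is translation invariant, one drops the barycenter constraint by translating $\Om_h$, as in
the last step of the proof of \cite[Theorem 3.2]{DL}. The translate must then be a graph $\Om_g$
with $g$ small in $X$. Let us check this for $X=W^{1,\infty}$ and $\Om$ of class $C^3$. The
translation vector $e$ satisfies $|e|\le C\|h\|_{L^\infty}$. Put $y(x)=x+h(x)\n(x)+e$. The
projection $\pi$ onto $\Gamma$ and the signed distance $b$ are $C^2$ near $\Gamma$, so
$\pi\circ y-\Id$ and $b\circ y$ are $O(\|h\|_{W^{1,\infty}})$ in $W^{1,\infty}(\Gamma)$. Hence
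$\pi\circ y:\Gamma\to\Gamma$ is bi-Lipschitz, and onto by invariance of domain. The function
$g=b\circ y\circ(\pi\circ y)^{-1}$ has the required properties.
\end{remark}

\section{About condition \IT{H^s,X}}

\subsection{Volume and perimeter}

We recall the classical geometric cases. They play no role in Theorems \ref{th:main} and
\ref{th:IC}.

\begin{proposition}\label{prop:geom}
The volume satisfies \IT{L^2,W^{1,\infty}}, with $\ell_1(h)=\int_\Gamma h$ and
$\ell_2(h,h)=\int_\Gamma Hh^2$. The perimeter $P$ satisfies \IT{H^1,W^{1,\infty}}.
\end{proposition}

\begin{proof}
Let $\B=D_\tau\n$, so that $H=\tr\B$. In normal coordinates, for $f$ smooth and $h$ small,
\begin{gather}
\int_{\Om_h}f-\int_\Om f=\int_\Gamma\int_0^{h(x)}f(x+t\n)\det(I+t\B)\,dt\,d\sigma(x),
\label{eq:tube}\\
P(\Om_h)=\int_\Gamma\det(I+h\B)\sqrt{1+|(I+h\B)^{-1}\nabla_\tau h|^2}\,d\sigma.\notag
\end{gather}
Take $f=1$ and expand the integrands on $\Gamma$ to second order. The remainders are $O(|h|^3)$
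and $O(|h|^3+|\nabla_\tau h|^3)$ respectively.
\end{proof}

\subsection{PDE energies}\label{s:pde}

Let $\lambda=\lambda_1(\Om)$, which is simple because $\Om$ is connected. Let $u,v\in H^1_0(\Om)$
be real solutions of
\[
-\Delta u=1,\qquad -\Delta v=\lambda v,\qquad\int_\Om v^2=1.
\]
We use one regularity fact, and only on the fixed domain:
\begin{equation}\label{eq:reg}
u,\ v,\ \nabla u,\ \nabla v\ \text{ are bounded in }\Om.
\end{equation}
Indeed, in a bounded $C^2$ domain, a function of $H^1_0$ with Laplacian in $L^q$, $2\le q<\infty$,
belongs to $W^{2,q}$ \cite[Theorem 9.15]{GT}. Iterating with the Sobolev embeddings gives
\eqref{eq:reg}.

For a matrix field $M$, let $|M|$ be the pointwise operator norm and $\|M\|_q$ its norm in
$L^q(\Om)$.

\begin{proposition}\label{prop:hol}
Let $J=E$ or $J=\lambda_1$. There are $r\in(0,1/2)$, a holomorphic function $\Phi$ on the ball
$\{\|M\|_\infty<r\}$ of $L^\infty(\Om,\CC^{d\times d})$, and a continuous complex affine function
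$a$ on this space, such that:
\begin{description}
\item[(i)] $\Phi(D\theta)=J((\Id+\theta)(\Om))$ for every $\theta\in W^{1,\infty}(\R^d,\R^d)$ with
$\Lip\theta<r$;
\item[(ii)] $|\Phi(M)-a(M)|\le C\|M\|_2^2$ whenever $\|M\|_\infty<r$.
\end{description}
\end{proposition}

We prove this in three steps, decreasing $r$ when needed, and then deduce Theorem \ref{th:IC}.

\medskip
\noindent{\bf $\bullet$ Step 1: Complex coefficients.}
Functions are now complex valued. The dot product and the pairing $\langle\cdot,\cdot\rangle$
between $H^{-1}(\Om)$ and $H^1_0(\Om)$ are bilinear, with no conjugation. For $\|M\|_\infty<1/2$
set
\[
m=\det(I+M),\qquad A=m\,(I+M)^{-1}(I+M^{\mathsf T})^{-1},\qquad K=-\dv(A\nabla\,\cdot\,).
\]
Then $m\in L^\infty$ and $K\in\mathcal L(H^1_0,H^{-1})$ depend holomorphically on $M$, and
$K=-\Delta$ at $M=0$. Since $A^{\mathsf T}=A$, we have $\langle KU,V\rangle=\langle KV,U\rangle$.
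Pointwise in $\Om$,
\begin{equation}\label{eq:Am}
m=1+\tr M+O(|M|^2),\qquad A=(1+\tr M)I-M-M^{\mathsf T}+O(|M|^2).
\end{equation}
In particular $|m-1|+|A-I|\le C|M|$. When $M=D\theta$ as in (i), the map
$U\mapsto\widetilde U=U\circ(\Id+\theta)^{-1}$ is an isomorphism from $H^1_0(\Om)$ onto
$H^1_0(\widetilde\Om)$, where $\widetilde\Om=(\Id+\theta)(\Om)$, and
\begin{equation}\label{eq:cv}
\int_{\widetilde\Om}\nabla\widetilde U\cdot\nabla\widetilde V=\langle KU,V\rangle,\qquad
\int_{\widetilde\Om}\widetilde U\widetilde V=\int_\Om mUV,\qquad
\int_{\widetilde\Om}\widetilde U=\int_\Om mU.
\end{equation}

\noindent{\bf $\bullet$ Step 2: The Dirichlet energy.}
For $r$ small, $K^{-1}$ exists, is holomorphic in $M$, and has norm at most $C$. Put
$\Phi(M)=-\frac12\langle m,K^{-1}m\rangle$. For real $M$ this is the minimum of
$\frac12\langle KU,U\rangle-\int_\Om mU$ over real $U$, so (i) follows from \eqref{eq:cv}. By
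\eqref{eq:reg}, the residual
\[
R=Ku-m=-\dv\big((A-I)\nabla u\big)-(m-1)
\]
satisfies $\|R\|_{H^{-1}}\le C\|M\|_2$. Substituting $m=Ku-R$ and using the symmetry of $K$, we
find
\[
\Phi(M)=\int_\Om\Big(\frac12A\nabla u\cdot\nabla u-mu\Big)-\frac12\langle R,K^{-1}R\rangle .
\]
By \eqref{eq:reg} and \eqref{eq:Am}, the integral is a continuous affine function of $M$ up to
$O(\|M\|_2^2)$. The last term is also $O(\|M\|_2^2)$. This proves (ii).

\medskip
\noindent{\bf $\bullet$ Step 3: The eigenvalue.}
Let $Y=\{w\in H^1_0(\Om):\int_\Om vw=0\}$. We look for $(w,\nu)\in Y\times\CC$ such that
\begin{equation}\label{eq:eig}
K(v+w)-(\lambda+\nu)\,m\,(v+w)=0.
\end{equation}
At $(M,w,\nu)=(0,0,0)$ the left side vanishes, and its differential in $(w,\nu)$ is
\[
L_0(w',\nu')=(-\Delta-\lambda)w'-\nu'v .
\]
This is an isomorphism from $Y\times\CC$ onto $H^{-1}$. Indeed, $L_0(w',\nu')=f$ forces
$\nu'=-\langle f,v\rangle$, and since $\lambda$ is simple the Fredholm alternative then gives a
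unique $w'\in Y$. The implicit function theorem in complex Banach spaces provides a solution
$(w,\nu)$ of \eqref{eq:eig} which is holomorphic in $M$ near $0$ and vanishes at $M=0$. Put
$\Phi(M)=\lambda+\nu$.

\emph{Proof of (i).} Let $M=D\theta$. By \eqref{eq:cv}, and since $v+w\ne0$, the number $\Phi(M)$
is a Dirichlet eigenvalue of $\widetilde\Om$. It is arbitrarily close to $\lambda$ if $r$ is small.
On the other hand, \eqref{eq:cv} and the min-max formula give
$\lambda_2(\widetilde\Om)\ge(1-Cr)\lambda_2(\Om)$, and $\lambda_2(\Om)>\lambda$. So for $r$ small
$\Phi(M)<\lambda_2(\widetilde\Om)$, which means that $\Phi(M)=\lambda_1(\widetilde\Om)$.

\emph{Proof of (ii).} As before, the residual
\[
R=Kv-\lambda mv=-\dv\big((A-I)\nabla v\big)-\lambda(m-1)v
\]
satisfies $\|R\|_{H^{-1}}\le C\|M\|_2$. Equation \eqref{eq:eig} reads $L(w,\nu)=-R$, where $L$ is
the linear operator
\[
L(w',\nu')=Kw'-(\lambda+\nu)\,m\,w'-\nu'mv .
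\]
As $\|M\|_\infty\to0$, $L$ tends to $L_0$ in norm. Hence $\|L^{-1}\|\le C$ for $r$ small, and
\begin{equation}\label{eq:wnu}
\|w\|_{H^1}+|\nu|\le C\|M\|_2 .
\end{equation}
Now pair \eqref{eq:eig} with $v$. By the symmetry of $K$ we get
$\langle R,v+w\rangle=\nu\int_\Om mv(v+w)$. Since $\int_\Om v(v+w)=1$, this can be written
\[
\nu=\int_\Om\big(A\nabla v\cdot\nabla v-\lambda mv^2\big)
+\langle R,w\rangle-\nu\int_\Om(m-1)\,v\,(v+w).
\]
By \eqref{eq:reg} and \eqref{eq:Am}, the first term is a continuous affine function of $M$ up to
$O(\|M\|_2^2)$. The other two are $O(\|M\|_2^2)$ by \eqref{eq:wnu}, the last integral being at most
$\|m-1\|_2\|v\|_\infty\|v+w\|_2\le C\|M\|_2$ in modulus. Proposition \ref{prop:hol} is proved.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th:IC}.}
By \eqref{eq:path} and (i), $J(\Om_h)=\Phi(D\theta_h)$ near $h=0$. Analyticity follows because
$h\mapsto D\theta_h$ is linear and bounded.

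Let $h\ne0$ and $M=D\theta_h$. Lemma \ref{lem:ext} gives
\[
\Lip\theta_h\le\eps:=C_0\|h\|_{W^{1,\infty}},\qquad\|M\|_2\le C\|h\|_{H^{1/2}}.
\]
Take $\eta$ so small that $\varrho:=r/(4\eps)\ge1$. The function $f(z)=\Phi(zM)-a(zM)$ is
holomorphic for $|z|<4\varrho$, and (ii) gives
\[
|f(z)|\le C|z|^2\|h\|_{H^{1/2}}^2 .
\]
For real $t$, the difference $j(t)-f(t)=a(tM)$ is affine in $t$. If $t\in[0,1]$, the circle
$|z-t|=\varrho$ lies in $\{|z|\le2\varrho\}$. Cauchy's inequalities on this circle give, for
$k\ge2$,
\[
|j^{(k)}(t)|=|f^{(k)}(t)|\le\frac{k!}{\varrho^k}\,C(2\varrho)^2\|h\|_{H^{1/2}}^2
=4C\,k!\Big(\frac{4\eps}{r}\Big)^{k-2}\|h\|_{H^{1/2}}^2 .
\]
The cases $k=2$ and $k=3$ are the two stated bounds. Integrating the second from $0$ to $t$ gives
\IC{H^{1/2},W^{1,\infty}}.\qed

\section{Applications}\label{s:app}

Condition \IT{H^s,X} is preserved by linear combinations and by increasing $s$. Theorem
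\ref{th:IC} and Proposition \ref{prop:geom} therefore give the following.

\begin{corollary}
Let $J$ be a linear combination of $P$, $E$, $\lambda_1$ and $\Vol$. Let $s=1$ if $P$ occurs, and
$s=1/2$ otherwise. Then $J$ satisfies \IT{H^s,W^{1,\infty}}. Hence, if $\ell_1$ and $\ell_2$
satisfy the remaining hypotheses of Theorem \ref{th:main} or \ref{th:constr}, the conclusion of
that theorem holds with $X=W^{1,\infty}(\Gamma)$.
\end{corollary}

The remaining hypotheses do not involve $X$. At a ball $B$ they are verified for several
functionals in \cite[Sections 2.3, 3.2 and 5]{DL} and \cite{N}. Quoting these computations, we
obtain for instance
\[
\lambda_1(B_h)\ge\lambda_1(B)+c\|h\|_{H^{1/2}}^2,\qquad E(B_h)\ge E(B)+c\|h\|_{H^{1/2}}^2,
\]
whenever $\|h\|_{W^{1,\infty}}$ is small and $B_h$ has the volume and the barycenter of $B$.
Likewise, for each $\gamma>0$ below the threshold found by Nitsch \cite{N}, the ball minimizes
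$P-\gamma\lambda_1$ among such shapes in a $W^{1,\infty}$ neighborhood. Prunier \cite{P} proved
this in a $C^{1,\alpha}$ neighborhood and raised the question of Lipschitz perturbations.

\section{Counterexample for H\"older perturbations}\label{s:cex}

\begin{proposition}
Let $B$ be the unit disc and $0<\alpha<1$. The inequality in \IT{H^{1/2},X} fails for $E$ at $B$,
even among smooth $h$, if $\|h\|_X$ is replaced by $\|h\|_{C^{0,\alpha}}$.
\end{proposition}

\begin{proof}
Fix $\beta\in(\alpha,1)$ and let $h_k(\vartheta)=k^{-\beta}\cos k\vartheta$. Then $h_k\to0$ in
$C^{0,\alpha}$, and $\|h_k\|_{H^{1/2}}^2$ is comparable to $k^{1-2\beta}$. The classical formulas
for the derivatives of $E$ at the disc (see \cite[Section 2.3]{DL}) give
\[
\ell_1(h_k)=0,\qquad\ell_2(h_k,h_k)=\pi\Big(\frac k4-\frac38\Big)k^{-2\beta}.
\]
The set $B_{h_k}$ lies between the discs of radii $1\pm k^{-\beta}$, and $E$ is monotone under
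inclusion. So $|E(B_{h_k})-E(B)|\le Ck^{-\beta}=o(k^{1-2\beta})$. The Taylor remainder is therefore
equivalent to $-\frac\pi8k^{1-2\beta}$, which is not $o(\|h_k\|_{H^{1/2}}^2)$.
\end{proof}

\end{document}
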